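# The Worst-Case Price of One-Sided Cumulative $\mathcal H_2$ Reduction: A Sharp Factor of Four in Order, and a Square for Optimal Steps of Fixed Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cumulative reduction (CURE) enlarges a reduced model without altering the state equations already computed. We study how many additional states this costs in the worst case, compared with globally $\mathcal H_2$ optimal reduction of a stable, strictly proper transfer function. For the input variant of CURE, globally optimal steps of doubling size reach the best order-$n$ error with fewer than $4n$ states, for all $n$ at once. We prove that, if the number of inputs is unrestricted, no choice of shifts, directions and step sizes improves the constant four, even if the error may exceed the optimum by any fixed factor. For scalar systems we prove a lower bound of two.

Optimal steps of fixed size can cost much more. If the best errors decay like $\exp(-cn^\alpha)$, then $k$ globally optimal steps of order two give an error $O(\exp(-c'k^{\alpha/(1+\alpha)}))$, for any number of inputs and outputs. This exponent cannot be improved for real, locally optimal steps of order two, as used in CUREd SPARK, whichever local optima are selected. For globally optimal steps of any fixed order, we construct a relaxation system on which the required order grows at least like the square of the optimal one. The results apply to differential-algebraic equations through their strictly proper part.

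**Keywords:** model order reduction, $\mathcal H_2$ pseudo-optimality, cumulative reduction, rational interpolation, lower bounds

## 1 Introduction

Large systems of differential-algebraic equations (DAEs) usually have to be reduced before one knows which order will suffice. Methods that optimize a model of prescribed order, such as the iterative rational Krylov algorithm [5], must be run again if that order proves too small. Cumulative reduction (CURE) [7, 8, 14] avoids this. It factorizes the error, reduces the large factor, and appends the result to the current model. Combined with SPARK, which supplies locally $\mathcal H_2$ optimal increments of order two, it preserves stability and selects shifts and order automatically. Seiwald, Castagnotto, Stykel and Lohmann [13] extended this procedure to DAEs.

The accumulated model is known to be pseudo-optimal, and its error decreases monotonically [13, 14]. These properties do not tell us whether the order found is close to the smallest possible one. The scalar scheme with complex steps of order one is known as adaptive Fourier decomposition [11]. Its standard error bound is $O(k^{-1/2})$ for absolutely summable combinations of normalized first-order terms, and the same rate is obtained in the recent work [12]. To our knowledge, no sharp comparison with the optimal order has been published for any of these schemes.

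We give such comparisons for the input variant of CURE, which is the one used in [13]. Two sources of loss have to be distinguished.

The first is accumulation itself. Globally optimal steps of orders $1,2,4,\dots$ lose less than a factor of four in order. When the number of inputs is unrestricted, this constant is optimal, even for a method with full knowledge of the system and unlimited computing time (Theorem 1). For single-input single-output (SISO) systems, every method that keeps its poles has a worst-case factor of at least two (Theorem 2).

The second is the use of optimal steps of fixed size. Steps that gain at least a fixed fraction of the best first-order gain turn a best approximation rate $\exp(-cn^\alpha)$ into a rate no worse than $\exp(-c'k^{\alpha/(1+\alpha)})$ (Theorem 3). The loss in the exponent does occur for real steps of order two that satisfy the first-order optimality conditions (Theorem 4). For $\alpha=1$, it also occurs for globally optimal steps of any fixed order (Theorem 5). In these examples, accuracy $\epsilon$ is attainable with $O(\log(1/\epsilon))$ states, but CURE needs at least a constant times $\log^2(1/\epsilon)$.

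The doubling strategy and the constant four come from online bidding, which Chrobak, Kenyon, Noga and Young [2] related to incremental facility location. What is new in Theorem 1 is a linear system that forces every cumulative method to bid. Lemma 5 is a matrix-valued form of a Bernstein inequality of Pekarskii [9], proved with weighted Hankel operators in the spirit of Peller [10]. Passing from such an inequality to a contraction estimate is a standard argument for greedy methods, see [3]. A different factor of two, concerning the accuracy lost when optimal poles are perturbed, is discussed in [4].

Section 2 collects the fundamentals. Section 3 treats arbitrary cumulative schemes, and Section 4 treats steps of fixed order. Section 5 lists consequences for CUREd SPARK.

## 2 Fundamentals of Cumulative Reduction

Let $\mathcal H_2$ be the Hardy space of $p\times m$ matrix functions on the open right half-plane $\mathbb C_+$. Its norm $\|\cdot\|$ is the $L^2$ norm of the impulse response. We admit irrational functions in order to discuss convergence rates. For an asymptotically stable DAE, $G$ denotes the strictly proper part of the transfer function. The polynomial part is retained as in [13], and its states are not counted.

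Systems and reduction steps are real unless stated otherwise. The benchmark is
$$d_n(G)=\min\{\|G-H\| : H\in\mathcal H_2 \text{ is real and has McMillan degree at most } n\}.$$
The minimum is attained [1].

### 2.1 Reduction Spaces and Runs

**Definition 1.** Let $(A,B)$ be controllable, with $A\in\mathbb C^{q\times q}$ Hurwitz. The associated *reduction space* of order $q$ is
$$\mathcal K=\{c\,(sI-A)^{-1}B : c\in\mathbb C^{1\times q}\}.$$
It is *real* if $A$ and $B$ can be chosen real. Its *shifts* are the numbers $-\bar\lambda$, where $\lambda$ runs through the eigenvalues of $A$.

Projecting each row of $G$ orthogonally onto $\mathcal K$ gives the $\mathcal H_2$ pseudo-optimal model $\Pi_{\mathcal K}G$ of [13, 14]. In the time domain, $\mathcal K$ is invariant under left translations.

Choose coordinates with $A+A^*+BB^*=0$. Then $\Theta(s)=I-B^*(sI-A)^{-1}B$ is all-pass. By the Beurling–Lax theorem, the orthogonal complement of $\mathcal K$ consists of the rows $f\Theta$ with $f$ in the Hardy space. This gives the error factorization underlying CURE,
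$$G-\Pi_{\mathcal K}G=(T_\Theta G)\,\Theta, \tag{1}$$
where $T_\Theta G$ is the orthogonal projection of the boundary function $G\Theta^*$ onto $\mathcal H_2$.

**Lemma 1.** *The map $T_\Theta$ is a linear contraction and does not increase the McMillan degree. In particular, $d_n(T_\Theta G)\le d_n(G)$ for real $\Theta$.*

*Proof.* The map is an isometry followed by a projection. Let $g$ and $\vartheta$ be the impulse responses of $G$ and $\Theta-I$. The impulse response of $T_\Theta G$ is
$$g(t)+\int_0^\infty g(t+u)\,\vartheta(u)^*\,du. \tag{2}$$
If $g(t)=C_0e^{A_0t}B_0$, only $B_0$ changes. ∎

A *run* of CURE starts with $G_\perp^{(0)}=G$. Step $k$ selects a reduction space with all-pass factor $\Theta_k$ and sets $G_\perp^{(k)}=T_{\Theta_k}G_\perp^{(k-1)}$. By (1), the accumulated model is $\Pi_{\mathcal K_k}G$, where $\mathcal K_k$ is the reduction space belonging to $\Theta_k\cdots\Theta_1$. Thus
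$$\{0\}=\mathcal K_0\subset\mathcal K_1\subset\cdots,\qquad q_k:=\dim\mathcal K_k,\qquad e_k:=\|G-\Pi_{\mathcal K_k}G\|=\|G_\perp^{(k)}\|,$$
and $q_k$ is the sum of the orders of the first $k$ steps. Step $k$ is *globally optimal of order $q$* if its order is at most $q$ and $e_k=d_q(G_\perp^{(k-1)})$. A minimal realization of a best approximant provides such a step.

### 2.2 The SISO Case

For $\lambda,\mu\in\mathbb C_+$, put
$$\kappa_\lambda(s)=\frac{\sqrt{2\operatorname{Re}\lambda}}{s+\bar\lambda},\qquad \rho(\lambda,\mu)=\frac{|\lambda-\mu|}{|\lambda+\bar\mu|},\qquad \gamma(\lambda,\mu)=\frac{2\sqrt{\operatorname{Re}\lambda\,\operatorname{Re}\mu}}{|\lambda+\bar\mu|}.$$
Then $\langle F,\kappa_\lambda\rangle=\sqrt{2\operatorname{Re}\lambda}\,F(\lambda)$ and $|\langle\kappa_\lambda,\kappa_\mu\rangle|=\gamma(\lambda,\mu)$. Moreover, $\rho^2+\gamma^2=1$. A step with shifts $\sigma$ acts on each mode by
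$$T_\Theta\kappa_\lambda=\overline{\Theta(\lambda)}\,\kappa_\lambda,\qquad |\Theta(\lambda)|=\prod_\sigma\rho(\sigma,\lambda). \tag{3}$$

**Definition 2.** Step $k$ is *stationary* if $G_\perp^{(k)}(\sigma)=0$ at each of its shifts $\sigma$.

For simple shifts, (1) shows that these are the Hermite interpolation conditions of Meier and Luenberger [6], see also [13, Theorem 2]. They are necessary for local $\mathcal H_2$ optimality, and hence hold for the increments that SPARK is designed to compute.

We say that a shift $\sigma$ *hits* $\lambda$ if $\gamma(\sigma,\lambda)\ge4/5$.

**Lemma 2.** *Let $\Lambda\subset\mathbb C_+$ be countable, with $\sum_{\mu\in\Lambda\setminus\{\lambda\}}\gamma(\lambda,\mu)\le1/4$ for every $\lambda\in\Lambda$. Let $\sigma\in\mathbb C_+$.*

*(a) We have $\frac34\sum|x_\lambda|^2\le\|\sum x_\lambda\kappa_\lambda\|^2\le\frac54\sum|x_\lambda|^2$.*

*(b) If $\sigma$ hits $\lambda\in\Lambda$, then $\frac12\gamma(\lambda,\mu)\le\gamma(\sigma,\mu)\le2\gamma(\lambda,\mu)$ for all $\mu$. In particular, $\sigma$ hits no other point of $\Lambda$.*

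*(c) The product of $\rho(\sigma,\lambda)$ over all $\lambda\in\Lambda$ not hit by $\sigma$ is at least $e^{-5/4}$.*

*Proof.* The Gram matrix differs from the identity by at most $1/4$ in norm, which gives (a). The function $\operatorname{artanh}\rho$ is the hyperbolic metric, and $\gamma=1/\cosh(\operatorname{artanh}\rho)$. A hit means distance at most $\log2$, so (b) follows from the triangle inequality. Finally, (a) implies $\sum_\lambda\gamma(\sigma,\lambda)^2\le5/4$, and $-\log\rho\le\gamma^2$ whenever $\gamma\le4/5$. This proves (c). ∎

## 3 The Price of Accumulation

### 3.1 The Factor Four

**Theorem 1.**

*(a) Let $G\in\mathcal H_2$, and let step $k$ be globally optimal of order $2^{k-1}$ for all $k$. Then for every $n\ge1$ there is a $k$ with $q_k<4n$ and $e_k\le d_n(G)$.*

*(b) Let $\beta<4$, and let $\psi:[0,\infty)\to[0,\infty)$ be nondecreasing with $\psi(t)\to0$ as $t\to0$. There are an integer $L$, depending only on $\beta$, and a real system $G$ of order $L$ with $L$ inputs, one output and all poles at $-1$, such that the following holds. For every run, real or complex, there is an $n\in\{1,\dots,L-1\}$ with*
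$$e_k>\psi(d_n(G))\qquad\text{whenever } q_k\le\beta n.$$

Possible choices are $\psi(t)=Ct$ and $\psi(t)=t^{1/100}$. Thus accepting a much larger error does not lower the constant.

*Proof of (a).* Choose $k$ with $n\le2^{k-1}<2n$. Then $q_k\le2^k-1<4n$, and Lemma 1 gives $e_k=d_{2^{k-1}}(G_\perp^{(k-1)})\le d_n(G)$. ∎

For (b), we need the folklore lower bound for online bidding. Its proof follows [2].

**Lemma 3.** *For every $\beta<4$ there is an $L\ge2$ such that no integers $0=b_0<b_1<\dots<b_r$ with $b_r\ge L-1$ satisfy*
$$b_1+\dots+b_i\le\beta\,(b_{i-1}+1),\qquad i=1,\dots,r. \tag{4}$$

*Proof.* Each $b_{i-1}$ leaves finitely many choices for $b_i$. If the claim failed, König's lemma would therefore give an infinite sequence satisfying (4). Let $S_i=b_1+\dots+b_i$ and $y_i=S_{i+1}/S_i$, and fix $\beta'\in(\beta,4)$. For large $i$, we have $S_{i+1}\le\beta'b_i$, and hence
$$y_i\le\beta'(1-1/y_{i-1})\le\beta'y_{i-1}/4.$$
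Thus $y_i\to0$, contradicting $y_i\ge1$. ∎

### 3.2 A System That Forces Bidding

Fix $L$ from Lemma 3. Using the orthonormal Laguerre functions $\ell_j(s)=\frac{\sqrt2}{s+1}\big(\frac{s-1}{s+1}\big)^j$, define
$$G=\begin{bmatrix}w_0\ell_0&w_1\ell_1&\cdots&w_{L-1}\ell_{L-1}\end{bmatrix},\qquad w_0=1,\quad w_j=\varepsilon_1\cdots\varepsilon_j. \tag{5}$$
The numbers $\varepsilon_j\in(0,\frac12]$ are chosen below. Keeping only the first $n$ entries gives a model of order $n$, so
$$d_n(G)\le2w_n,\qquad 1\le n<L. \tag{6}$$

Let $T=T_\Theta$ for $\Theta=\frac{s-1}{s+1}I$. Entrywise, $T\ell_j=\ell_{j-1}$ and $T\ell_0=0$. By (2), every reduction space is invariant under $T$. The rows $\varphi_i=T^iG/w_i$, $0\le i<L$, are mutually orthogonal and have norms in $[1,2]$.

Let $u_0,\dots,u_{L-1}$ be the standard basis of $\mathbb C^L$, and let $|\cdot|$ be the Euclidean norm. In the basis $(\varphi_i)$, the map $T$ is represented by
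$$Ju_i=\varepsilon_{i+1}u_{i+1}\quad(i<L-1),\qquad Ju_{L-1}=0.$$
Each reduction space defines a seminorm
$$[x]_{\mathcal K}=\operatorname{dist}\Big(\sum_i x_i\varphi_i,\ \mathcal K\Big).$$
Since $T$ is a contraction that preserves $\mathcal K$,
$$[x]_{\mathcal K}\le2|x|,\qquad [Jx]_{\mathcal K}\le[x]_{\mathcal K},\qquad [u_j]_{\mathcal K}\le\|G-\Pi_{\mathcal K}G\|/w_j. \tag{7}$$

Let $\nu(\mathcal K,\theta)$ be the largest dimension of a subspace on which $[x]_{\mathcal K}\le\theta|x|$. It counts the directions that $\mathcal K$ resolves to accuracy $\theta$. Clearly, $\nu(\{0\},\theta)=0$ for $\theta<1$. If $\mathcal K\subset\mathcal K'$, the two seminorms agree whenever $\sum x_i\varphi_i\perp\mathcal K'\ominus\mathcal K$. Hence
$$\nu(\mathcal K',\theta)-\nu(\mathcal K,\theta)\le\dim\mathcal K'-\dim\mathcal K. \tag{8}$$

The next lemma is the central step. It shows that a space which competes with order $n$ must, for some $b\ge n$, resolve $b$ directions that no longer count at accuracy level $b+1$.

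**Lemma 4.** *The numbers $\varepsilon_j$ and thresholds $\frac12=\theta_1>\dots>\theta_L>0$ can be chosen so that the following holds. If $1\le n<L$ and a reduction space satisfies $\|G-\Pi_{\mathcal K}G\|\le\psi(d_n(G))$, then*
$$\nu(\mathcal K,\theta_n)\ge b+\nu(\mathcal K,\theta_{b+1}) \tag{9}$$
*for some $b\in\{n,\dots,L\}$. For $b=L$, the last term is read as zero.*

*Proof.* Let $P_l$ be the orthogonal projector onto $V_l=\operatorname{span}\{u_0,\dots,u_{l-1}\}$. Let $J_l$ be obtained from $J$ by replacing all $\varepsilon_j$ with $j>l$ by zero.

*Choice of parameters.* Proceed for $l=1,\dots,L-1$. Given $\theta_l$ and $w_{l-1}$, choose $\varepsilon_l>0$ with
$$\varepsilon_l\le\theta_l/2,\qquad \psi(2w_l)\le w_{l-1}\theta_l/(2L). \tag{10}$$
This fixes $J_l$. Next, choose $\theta_{l+1}\in(0,\theta_l/2]$ such that every seminorm on $\mathbb C^L$ with
$$[x]\le2|x|,\qquad [J_lx]\le[x]+\theta_{l+1}|x|\quad\text{for all }x,\qquad [u_l]\ge\theta_l/(2L) \tag{11}$$
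satisfies
$$[x]\le\theta_{l+1}|x|\quad\Longrightarrow\quad|P_lx|\le|x|/2. \tag{12}$$

To see that this is possible, suppose there were counterexamples with $\theta_{l+1}\to0$. The seminorms are 2-Lipschitz, so we can pass to a limit along a subsequence. We obtain a seminorm with $[J_lx]\le[x]$ for all $x$ and $[u_l]>0$, together with a unit vector $y$ such that $[y]=0$ and $P_ly\ne0$. Let $i<l$ be the first index with $y_i\ne0$. Then
$$J_l^{\,l-i}y=y_i\,(w_l/w_i)\,u_l.$$
This forces $[u_l]=0$, a contradiction.

Once all parameters are fixed, we have $\|J-J_l\|_2\le\theta_{l+1}/2$. By (7), every seminorm $[\cdot]_{\mathcal K}$ therefore satisfies the first two conditions in (11).

*Proof of (9).* By (6), (7) and (10), we have $[u_j]_{\mathcal K}\le\theta_n/(2L)$ for $j<n$. Let $b$ be the first index in $\{n,\dots,L-1\}$ with $[u_b]_{\mathcal K}\ge\theta_b/(2L)$, and let $b=L$ if there is none. Then $[u_j]_{\mathcal K}\le\theta_n/(2L)$ for all $j<b$, so
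$$[v]_{\mathcal K}\le\tfrac12\theta_n|v|,\qquad v\in V_b.$$
This settles the case $b=L$.

If $b<L$, let $X$ be a subspace of dimension $\nu(\mathcal K,\theta_{b+1})$ on which $[x]_{\mathcal K}\le\theta_{b+1}|x|$. For $v\in V_b$ and $x\in X$, the implication (12) with $l=b$ yields
$$|v+x|^2\ge|v|^2+|x|^2-|v||x|\ge\tfrac14(|v|+|x|)^2.$$
Hence the sum $V_b+X$ is direct, and
$$[v+x]_{\mathcal K}\le\tfrac12\theta_n(|v|+|x|)\le\theta_n|v+x|.$$
This proves (9). ∎

*Proof of Theorem 1(b).* Suppose that some run violates the claim for the system (5). For $1\le n<L$, let $\mathcal K(n)$ be the first space of the run with error at most $\psi(d_n(G))$. These spaces increase with $n$, and $\dim\mathcal K(n)\le\beta n$.

Set $b_0=t_0=v_0=0$. As long as $b_{i-1}<L-1$, put $n_i=b_{i-1}+1$, and let $b_i\ge n_i$ be given by Lemma 4 for $\mathcal K(n_i)$. Write
$$t_i=\dim\mathcal K(n_i),\qquad v_i=\nu(\mathcal K(n_i),\theta_{b_i+1}),$$
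with $v_i=0$ if $b_i=L$. Applying (8) at the threshold $\theta_{n_i}=\theta_{b_{i-1}+1}$, and then (9), gives
$$t_i-t_{i-1}\ge\nu(\mathcal K(n_i),\theta_{n_i})-v_{i-1}\ge b_i+v_i-v_{i-1}.$$
Summation yields $b_1+\dots+b_i\le t_i\le\beta(b_{i-1}+1)$. The construction ends with $b_r\ge L-1$, contradicting Lemma 3. ∎

**Remark 1.** The proof uses only that the reduction spaces are nested. It therefore covers every sequence of stable models in which each model keeps the state equations of its predecessor, however the new states and the output matrix are chosen. The rows of such models lie in nested reduction spaces, so their errors are at least the pseudo-optimal ones. For the output variant of CURE, one uses the transpose of (5).

### 3.3 A Lower Bound for SISO Systems

A SISO reduction space is determined by its poles. The next theorem therefore applies to every method that never moves or discards a pole. By a *relaxation system* we mean a positive combination of terms $1/(s+\lambda)$ with $\lambda>0$.

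**Theorem 2.** *Let $\beta<2$ and $C\ge1$. There is a rational relaxation system $G$ with poles in $[-3,-1]$ such that every run, real or complex, admits an $n\ge1$ with $e_k>C\,d_n(G)>0$ whenever $q_k\le\beta n$.*

*Proof.* Choose $L$ with $(L+1)(2-\beta)\ge2$, and put $Q=2^{L+1}$. With $\delta_{-1}=1$ and numbers $0<\delta_j\le\delta_{j-1}/10$ to be chosen, define
$$\Lambda_0=\{2\},\qquad\Lambda_{j+1}=\{\lambda\pm\delta_j:\lambda\in\Lambda_j\},\qquad G_j=2^{-j}\sum_{\lambda\in\Lambda_j}\frac1{s+\lambda}.$$
Let $G=G_{L+1}$. Since $\|\partial_\lambda^2(s+\lambda)^{-1}\|\le1$ for $\lambda\ge1$, Taylor's formula gives
$$0<d_{2^j}(G)\le\|G-G_j\|\le\delta_j^2,\qquad 0\le j\le L.$$

Consider a reduction space of order at most $Q$, with all-pass factor $\Theta$ and error at most $C\delta_j^2$. Then $\|T_\Theta G_j\|\le(C+1)\delta_j^2$. By (3) and linear independence, $|\Theta(\lambda)|\le C_j\delta_j^2$ on $\Lambda_j$, where $C_j$ depends only on $C$ and $\Lambda_j$. Choose the $\delta_j$ successively so that
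$$C_j\delta_j^2<(\delta_j/28)(\delta_{j-1}/28)^Q.$$
If $\lambda\in[1,3]$ and $|\sigma-\lambda|\ge r$ with $r\le1$, then $\rho(\sigma,\lambda)\ge r/7$. Consequently, every $\lambda\in\Lambda_j$ has a shift within distance $\delta_j/4$, or at least two shifts within distance $\delta_{j-1}/4$.

The discs of radius $\delta_{j-1}/4$ around the points of $\Lambda_j$ are disjoint. For $i<j$, they also avoid the discs of radius $\delta_i/4$ around $\Lambda_i$, because $\operatorname{dist}(\Lambda_i,\Lambda_j)\ge8\delta_i/9$.

Suppose that a run violates the claim. For $0\le j\le L$, its first space with error at most $Cd_{2^j}(G)$ then has order at most $\beta2^j$. Let $m_j$ count the points of $\Lambda_j$ that have a shift of this space within distance $\delta_j/4$. Put $W_j=m_0+\dots+m_j$ and $W_{-1}=0$. Since earlier shifts are retained,
$$\beta2^j\ge W_{j-1}+m_j+2(2^j-m_j).$$
Thus $W_j\ge2W_{j-1}+(2-\beta)2^j$, which gives $W_L\ge(L+1)(2-\beta)2^L\ge2^{L+1}$. This contradicts $m_j\le2^j$. ∎

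## 4 Cumulative Reduction with Steps of Fixed Order

### 4.1 An Upper Bound for MIMO Systems

For $F\in\mathcal H_2$, put
$$\|F\|_*=\sup_{z\in\mathbb C_+}\sqrt{2\operatorname{Re}z}\,\|F(z)\|_2.$$

**Definition 3.** Let $0<\tau\le1$. Step $k$ is *$\tau$-greedy* if $e_{k-1}^2-e_k^2\ge\tau\|G_\perp^{(k-1)}\|_*^2$.

For a unit vector $r\in\mathbb C^m$, projecting the rows of $F$ onto $r^*\kappa_z$ captures the energy $2\operatorname{Re}z\,|F(z)r|^2$. This row lies in a real reduction space of order at most two. Hence every globally optimal step of order $q\ge2$ is $1$-greedy.

**Lemma 5.** *If $F,H\in\mathcal H_2$, possibly complex, and $H$ has McMillan degree at most $n$, then*
$$|\langle F,H\rangle|\le\pi\sqrt n\,\|F\|_*\|H\|.$$

*Proof.* Let $h(t)=Ce^{At}B$ be a minimal realization of the impulse response of $H$. The time-weighted Gramians
$$P=\int_0^\infty t^{-1/2}e^{At}BB^*e^{A^*t}\,dt,\qquad Q=\int_0^\infty t^{-1/2}e^{A^*t}C^*Ce^{At}\,dt$$
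are positive definite, so we may balance the realization to obtain $P=Q$. Then
$$\operatorname{tr}P^2=\operatorname{tr}PQ=\int_0^\infty\!\!\int_0^\infty\frac{\|h(t+u)\|_F^2}{\sqrt{tu}}\,dt\,du=\pi\|H\|^2.$$
Hence $\operatorname{tr}P\le\sqrt{\pi n}\,\|H\|$.

Write $z=x+\mathrm iy$ and $R=(zI-A)^{-1}$. Parseval's identity in $y$, followed by integration over $x>0$, gives
$$\iint\operatorname{tr}\big(F(z)H'(z)^*\big)\,dy\,dx=-\pi\langle F,H\rangle$$
and
$$\iint\frac{\|RB\|_F^2}{\sqrt{2x}}\,dy\,dx=\iint\frac{\|CR\|_F^2}{\sqrt{2x}}\,dy\,dx=\pi^{3/2}\operatorname{tr}P.$$
Since $H'=-(CR)(RB)$, the first integrand is bounded in modulus by $\|F\|_*(2x)^{-1/2}\|CR\|_F\|RB\|_F$. The Cauchy–Schwarz inequality yields $|\langle F,H\rangle|\le\sqrt\pi\,\|F\|_*\operatorname{tr}P$. ∎

**Theorem 3.** *Let $G\in\mathcal H_2$ have any numbers of inputs and outputs, and let all steps be $\tau$-greedy. Then, for all $n,k\ge1$,*
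$$e_k^2\le d_n(G)^2+\exp\Big(-\frac{\tau k}{\pi^2n}\Big)\|G\|^2. \tag{13}$$
*In particular, if $d_n(G)\le C\exp(-cn^\alpha)$ for all $n\ge0$, with $c,\alpha>0$, then*
$$e_k\le\sqrt2\,C\exp\big(-c'k^{\alpha/(1+\alpha)}\big),\qquad c'=\min\{c,\ \tau/(4\pi^2)\}. \tag{14}$$

*Proof.* Let $F=G_\perp^{(k-1)}$. By Lemma 1, there is an $H$ of degree at most $n$ with $\|F-H\|\le d_n(G)$. Lemma 5 gives
$$e_{k-1}^2-d_n(G)^2\le2\operatorname{Re}\langle F,H\rangle-\|H\|^2\le\pi^2n\|F\|_*^2\le\frac{\pi^2n}{\tau}\,(e_{k-1}^2-e_k^2). \tag{15}$$
Therefore $e_k^2-d_n(G)^2\le\big(1-\frac{\tau}{\pi^2n}\big)\big(e_{k-1}^2-d_n(G)^2\big)$, and iteration proves (13). For (14), take $n=\lceil k^{1/(1+\alpha)}\rceil$. ∎

### 4.2 A Matching Lower Bound for SPARK

A mode is removed exactly only if a shift is placed at its mirror image. Stationarity prevents this when a second mode is nearby. The next proof exploits this effect at many frequencies simultaneously.

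**Theorem 4.** *There are real SISO systems for which every run with real, stationary steps of order at most two satisfies the following bounds.*

*(a) For all $n,K\ge1$, there is a stable system $G$ of order $4n$ with*
$$e_k\ge\tfrac34\,e^{-8k/n}\|G\|,\qquad k\le K.$$

*(b) For every $\alpha>0$, there are $G\in\mathcal H_2$ and $c,C>0$ with $d_n(G)\le C\exp(-cn^\alpha)$ for all $n$ and*
$$e_k\ge\exp\big(-(4^\alpha+8)\,k^{\alpha/(1+\alpha)}\big),\qquad k\ge1.$$

Both Theorem 3 and Theorem 4 apply to globally optimal steps of order two. For such steps, the ratio $k/n$ in (13) is sharp up to a constant, and the power of $k$ in (14) is sharp.

*Proof.* Let square-summable weights $w_j\in(0,1]$ and integers $K_j\ge1$ be given. Choose frequencies with $\omega_1\ge100$ and $\omega_{j+1}\ge4\omega_j$. *Pair $j$* consists of the points $1+\mathrm i\omega_j$ and $1+\mathrm i(\omega_j+10)$. Let $\Lambda_j$ contain this pair and its conjugates, and put
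$$\Lambda=\bigcup_j\Lambda_j,\qquad G=\sum_jw_j\sum_{\lambda\in\Lambda_j}\kappa_\lambda.$$

Within a pair, $\gamma=2/\sqrt{104}\in(\frac16,\frac15)$. For $\lambda$ in pair $j$, the sum of $\gamma(\lambda,\mu)$ over all $\mu\in\Lambda$ outside that pair is at most $\xi_j=16(j+1)/\omega_j$, because $\gamma(\lambda,\mu)\le2/|\lambda-\mu|$. Take the frequencies so large that
$$\xi_j\le200^{-K_j-1}w_j. \tag{16}$$
Then Lemma 2 applies. By (3), we have $G_\perp^{(k)}=\sum x_\lambda^{(k)}\kappa_\lambda$ with $|x_\lambda^{(k)}|\le1$. Let $m_j^{(k)}$ be the smaller of the two moduli $|x_\lambda^{(k)}|$ in pair $j$.

A shift that hits a point $\lambda\in\Lambda$ in the upper half-plane has positive imaginary part, since otherwise it would also hit $\bar\lambda$. A real step of order at most two has at most one such shift. Thus each step hits at most one point in all the pairs together.

By Lemma 2(c), the product of $|\Theta_k(\lambda)|$ over the points not hit in step $k$ is at least $e^{-5/2}>1/13$. In particular, $m_j^{(k)}\ge m_j^{(k-1)}/13$ if pair $j$ is not hit.

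Now suppose that $\sigma$ hits the point $\lambda$ of pair $j$, and let $\lambda'$ be its partner. Stationarity means
$$\sum_{\mu\in\Lambda}x_\mu^{(k)}\langle\kappa_\mu,\kappa_\sigma\rangle=0.$$
Lemma 2(b) therefore gives
$$|x_\lambda^{(k)}|\ge\frac{|x_{\lambda'}^{(k)}|}{12}-2\xi_j\ge\frac{m_j^{(k-1)}}{156}-2\xi_j.$$
By (16) and induction on $k$, we obtain in both cases
$$m_j^{(k)}\ge m_j^{(k-1)}/200\ge200^{-k}w_j,\qquad k\le K_j.$$

Let $I$ be a set of $N$ indices with $K_j\ge k$ for all $j\in I$. Each of the first $k$ steps multiplies $\prod_{j\in I}m_j$ by at least $e^{-5/2}/200>e^{-8}$. Conjugate modes have coefficients of equal modulus. Lemma 2(a) and the arithmetic–geometric mean inequality thus yield
$$e_k^2\ge3\sum_{j\in I}\big(m_j^{(k)}\big)^2\ge3N\,e^{-16k/N}\min_{j\in I}w_j^2. \tag{17}$$

For (a), use $n$ pairs with $w_j=1$ and $K_j=K$, and note that $\|G\|^2\le5n$.

For (b), take $w_j=\exp(-j^\alpha)$ and $K_j=\lceil j^{1+\alpha}\rceil$. Truncation gives $d_{4n}(G)^2\le5\sum_{j>n}w_j^2$, which implies the stated decay. Apply (17) with $N=\lceil k^{1/(1+\alpha)}\rceil$ and $I=\{N,\dots,2N-1\}$. Then $e_k\ge\exp(-(2N)^\alpha-8k/N)$, as required. ∎

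**Remark 2.** Part (b) also holds for complex stationary steps of order one, and hence for adaptive Fourier decomposition. One omits the conjugate modes in (17), which replaces the constant $3$ by $3/2$.

### 4.3 Globally Optimal Steps of Any Fixed Order

A larger step could remove two neighboring modes together. In the following example it never does so, because starting on another pair gains more than finishing the current one.

**Theorem 5.** *For every $q\ge1$, there are $\eta\in(0,1)$ and $c,C>0$ such that the relaxation system*
$$G=\sum_{j\ge1}2^{-j}\big(\kappa_{\lambda_j}+\eta\,\kappa_{\lambda_j'}\big),\qquad\lambda_j=\eta^{-8j},\quad\lambda_j'=\eta^{-8j-2},$$
*satisfies $d_{2n}(G)\le2^{-n}$, whereas every run with globally optimal steps of order $q$ satisfies*
$$e_k\ge\exp(-C\sqrt k),\qquad k\ge1.$$
*If the series is truncated after $n$ terms, with $n$ sufficiently large, then every such run on the resulting system of order $2n$ has $e_k>2^{-n}$ for $k\le cn^2$.*

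*Proof.* Constants in $O(\cdot)$ depend only on $q$, and $\eta$ is taken sufficiently small. Let $\Lambda$ be the union of the pairs $\{\lambda_j,\lambda_j'\}$. Within a pair, $\eta\le\gamma\le2\eta$. Between pairs $i\ne j$, we have $\gamma\le2\eta^{3|i-j|}$. Lemma 2 applies and gives the bound on $d_{2n}(G)$.

Write the current residual as $F=\sum x_\lambda\kappa_\lambda$. Let $a_j\ge a_j'$ be the two moduli $|x_\lambda|$ in pair $j$, and put $M=\max_ja_j$. By (3), none of these numbers ever increases. With $c_0=2^{-q-2}$, we prove by induction that the following statements hold before every step.

- **(i)** Each coefficient has retained at least $3/4$ of the modulus it had just after the last hit on its pair, or at the start if there was no hit.
- **(ii)** $\eta/10\le a_j'/a_j\le10\eta$ for all $j$.
- **(iii)** At least $q$ pairs satisfy $a_j\ge c_0M$.

They hold initially. Assume that they have held up to the present step.

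*Location of the shifts.* Consider any reduction space $\mathcal K$ of order at most $q$, with all-pass factor $\Theta$. Put
$$p_\lambda=\|\Pi_{\mathcal K}\kappa_\lambda\|^2=1-|\Theta(\lambda)|^2\le\sum_\sigma\gamma(\sigma,\lambda)^2.$$
Assign to each shift $\sigma$ a point of $\Lambda$ nearest to $|\sigma|$ on the logarithmic scale, and let $Z$ be the set of assigned points. From $\gamma(\sigma,\lambda)^2\le4\min\{|\sigma|/\lambda,\lambda/|\sigma|\}$, we obtain
$$\sum_{\lambda\notin Z}p_\lambda=O(\eta),\qquad\sum_\lambda\sqrt{p_\lambda}=O(1).$$
By (1) and (3),
$$|\langle\Pi_{\mathcal K}\kappa_\lambda,\Pi_{\mathcal K}\kappa_\mu\rangle|\le\min\big\{2\gamma(\lambda,\mu),\sqrt{p_\lambda p_\mu}\big\}\le\sqrt{\gamma(\lambda,\mu)}\,\big(\sqrt{p_\lambda}+\sqrt{p_\mu}\big).$$
Summing over $\lambda\ne\mu$ shows that
$$\|\Pi_{\mathcal K}F\|^2=\sum_{\lambda\in Z}|x_\lambda|^2p_\lambda+O(\sqrt\eta)M^2.$$

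An optimal step captures at least as much energy as a step whose shifts form a set $Z'\subset\Lambda$ with $|Z'|\le q$. Hence it satisfies
$$\sum_{\lambda\in Z}|x_\lambda|^2p_\lambda\ge\sum_{\lambda\in Z'}|x_\lambda|^2-O(\sqrt\eta)M^2. \tag{18}$$
If $|Z|<q$, adjoining to $Z$ a mode provided by (iii) contradicts (18). Thus $|Z|=q$. Exchanging one element of $Z$ gives $|x_\mu|^2\le|x_\lambda|^2+O(\sqrt\eta)M^2$ for $\lambda\in Z$ and $\mu\notin Z$. Together with (iii), this implies
$$|x_\lambda|\ge c_0M/2,\qquad|x_\mu|\le2|x_\lambda|\qquad(\lambda\in Z,\ \mu\notin Z). \tag{19}$$
Taking $Z'=Z$ now gives $p_\lambda=1-O(\sqrt\eta)$ on $Z$. The shifts not assigned to $\lambda$ contribute only $O(\eta)$ to the bound on $p_\lambda$, so every shift hits its assigned point. By (ii) and (19), the points hit are the larger modes of $q$ distinct pairs.

*Effect of the step.* A superscript $+$ denotes values after the step. By Lemma 2(b), a shift hitting a mode of pair $i$ multiplies the modulus of its partner by at least $1-16\eta^2$. It multiplies the moduli in pair $j\ne i$ by at least $1-16\eta^{6|i-j|}$.

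Let $\sigma$ hit $\lambda$ in pair $j$, with partner $\lambda'$. Then $|x_{\lambda'}^+|\ge a_j'/2\ge c_0\eta M/40$. Since an optimal step is stationary,
$$|x_\lambda^+|\,\gamma(\sigma,\lambda)=|x_{\lambda'}^+|\,\gamma(\sigma,\lambda')+O(\eta^3)M.$$
Here $\gamma(\sigma,\lambda)\in[4/5,1]$ and $\gamma(\sigma,\lambda')\in[\eta/2,4\eta]$. The two modes therefore exchange roles, and
$$\frac\eta4\le\frac{(a_j')^+}{a_j^+}\le6\eta,\qquad\frac\eta{20}\le\frac{a_j^+}{a_j}\le10\eta,\qquad M^+\le2a_j. \tag{20}$$
The last inequality follows from (19), because each mode in $Z$ is now smaller than its partner.

*Completion of the induction.* Fix a pair $j$ that was not hit in this step. Consider the period since its last hit, or since the start, and let $\hat a$ be the value of $a_j$ at its beginning. At that time, $a_i\le\eta^{-2|i-j|}\hat a$ for all $i\ne j$, by the initial values or by (20).

Each hit on pair $i$ multiplies $a_i$ by at most $\sqrt\eta$. By (19) and (i), such a hit requires $a_i\ge3c_0\hat a/8\ge\sqrt\eta\,\hat a$. Thus pair $i$ is hit at most $6|i-j|$ times in the period. The moduli in pair $j$ are therefore multiplied in total by at least
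$$1-\sum_{i\ne j}96\,|i-j|\,\eta^{6|i-j|}\ge\frac34.$$
This proves (i). Statement (ii) follows from (i), (20) and the initial ratios.

For (iii), let $l$ be the largest index hit so far. By (20), we have $M^+\le2^{1-l}$. The pairs $l+1,\dots,l+q$ have never been hit, so (i) gives $a_j^+\ge\frac34\,2^{-l-q}\ge c_0M^+$ for each of them.

*Counting the hits.* By (i) and (20), a pair $j$ that has been hit $h$ times satisfies $a_j\ge\frac34\,2^{-j}(\eta/30)^h$. After $k$ steps, one of the first $N$ pairs has been hit at most $qk/N$ times. With Lemma 2(a), we obtain
$$\min\{e_k,M\}\ge\tfrac12\,2^{-N}(\eta/30)^{qk/N}. \tag{21}$$
The choice $N=\lceil\sqrt k\rceil$ proves the first claim.

For the truncated system, the argument applies to a step as long as no earlier step has hit a pair of index greater than $n-q$. Take $N=\lfloor n/2\rfloor$. For small $c$, large $n$ and $k\le cn^2$, the right-hand side of (21) exceeds $2^{q-n}$. A first hit beyond $n-q$ would give $M\le2^{q-n}$ by (20), so none occurs in these steps. This proves the second claim. ∎

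## 5 Consequences for CUREd SPARK

**I. A MIMO step.** The SPARK algorithm in [13] is restricted to SISO models. For any number of inputs, one may maximize $2\operatorname{Re}z\,\|G_\perp(z)\|_2^2$ over $z\in\mathbb C_+$ and use a dominant right singular vector as the tangential direction, adding the conjugate data if necessary. The search still involves two real variables. Any point that attains a fraction $\tau$ of the maximum gives a $\tau$-greedy step, so Theorem 3 applies. We make no such claim for an arbitrary local maximum.

**II. The stopping criterion.** The experiments in [13] stop when the norm of the reduced model stagnates. Let $\Delta_k=e_{k-1}^2-e_k^2$, which equals the increase of the squared norm in step $k$. If this step is $\tau$-greedy, then (15) certifies
$$e_k^2\le d_n(G)^2+\pi^2n\,\Delta_k/\tau\qquad\text{for all }n\ge1.$$

**III. The step size.** By Theorems 4 and 5, the quadratic worst-case loss is removed neither by better initial shifts, nor by global optimization, nor by globally optimal steps of a larger fixed order. By Theorem 1, it is removed by globally optimal steps of doubling order.

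## 6 Conclusions

With an unrestricted number of inputs, the best possible worst-case order overhead of input-side cumulative $\mathcal H_2$ reduction is exactly four. With globally optimal steps of order two, the exponent $\alpha$ of the best approximation rate becomes exactly $\alpha/(1+\alpha)$ in the worst case, and no other selection of local optima improves it.

These results concern the reduced order and do not address the cost of global optimization. The examples use widely separated scales, so they do not predict the behavior on a particular benchmark. For SISO systems, for a fixed number of inputs, and for schemes that mix input and output steps, our results place the optimal constant between two and four. Its exact value in these cases remains open.
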